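\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\GTM}{\texttt{GTM}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Limits of Momentum:\\ Optimal Any-Time Rates for Higher-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On Lipschitz and on smooth convex problems, momentum gives the optimal convergence rate at the very points where the function is evaluated, with no separate output and no known horizon. We determine how far this extends. For convex functions with a Lipschitz $p$th derivative, $p\ge2$, the best dimension-free rate that a deterministic method can guarantee at all of its test points is $(t\sqrt{\log t})^{-(p+1)}$. This is polynomially slower than the rate $t^{-(3p+1)/2}$ of Monteiro--Svaiter acceleration. In expectation, a randomized method recovers the faster rate when $p=2$ or $p=3$, and gains exactly a factor $t$ when $p\ge4$. These results are cases of one formula, which gives the optimal rate up to constants for every moment of the error. Our methods are built from factorial power momentum, and our lower bounds hold for all adaptive randomized methods.
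\end{abstract}

\section{Introduction}

We study the convex problem
\begin{equation}
x_*\in\argmin_{x\in\R^d}f(x),
\end{equation}
where an oracle returns the value and the derivatives of $f$. A method calls the oracle at a sequence of \emph{test points} $v_0,v_1,\dots$. Most convergence rates concern a separate output, such as an average or the best point so far, and leave the test points free to be poor. This is not enough when each test point is a decision that is put into use, such as a price or a control.

For first-order methods, momentum removes the need for a separate output. In iterate averaging form it reads
\begin{equation}\label{eq:momentum}
z_{k+1}=\Pi\big(z_k-\eta_k\nabla f(x_k)\big),\qquad x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1},
\end{equation}
where $\Pi$ projects onto a ball containing $x_*$. On Lipschitz functions, methods of this kind attain the optimal rate $t^{-1/2}$ at every test point \citep{NS15,Cut19,Tao20,DG20}. When the gradient is Lipschitz, the test points of Nesterov's method attain the optimal rate $t^{-2}$ \citep{KF16}. \citet{DG20} observe that these two methods average with factorial power weights of order $r=0$ and $r=1$, and that order $r$ is the natural choice for a rate of $t^{-(r+1)}$.

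Faster rates need more smoothness. When the $p$th derivative is Lipschitz, the optimal rate for a separate output is $t^{-(3p+1)/2}$ \citep{MS13,ASS19,KG22,CHJJS22}. Can momentum of a higher order, or any other device, deliver this rate at the test points? We answer this question for every $p$ and every moment of the error, with upper and lower bounds that match up to constants.

\paragraph{Contributions}
\begin{enumerate}
\item We show that the optimal any-time rate at the test points of a deterministic method is $(t\sqrt{\log t})^{-(p+1)}$ for every $p\ge2$, see row 3 in Table~\ref{tab:results}. Beyond Lipschitz gradients, giving up the separate output has a polynomial cost.
\item We give a randomized method whose test points attain the rates $t^{-7/2}$ for $p=2$ and $t^{-5}$ for $p=3$ in expectation. For $p\ge4$ we find the optimal expected rate, which is slower than the output rate, see rows 4 and 5.
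\item We prove that the error at a momentum point is controlled by the \emph{square} of the bend in the trajectory (Proposition~\ref{prop:extra}). This is the key to the upper bounds.
\item We prove a speed limit that holds for every adaptive randomized method (Theorem~\ref{thm:lower}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}\hline
Order & Guarantee & Test point rate & Output rate & Reference\\\hline
$p=0$ & Deterministic & $t^{-1/2}$ & $t^{-1/2}$ & \citet{NS15}\\
$p=1$ & Deterministic & $t^{-2}$ & $t^{-2}$ & \citet{KF16}\\\hline
$p\ge2$ & Deterministic & $(t\sqrt{\log t})^{-(p+1)}$ & $t^{-(3p+1)/2}$ & Theorem~\ref{thm:main}\\
$p=2,3$ & Expectation & $t^{-(3p+1)/2}$ & $t^{-(3p+1)/2}$ & Theorem~\ref{thm:main}\\
$p\ge4$ & Expectation & $t^{-1}(t\sqrt{\log t})^{-(p+1)}$ & $t^{-(3p+1)/2}$ & Theorem~\ref{thm:main}\\\hline
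\end{tabular}
\caption{Optimal dimension-free rates for convex functions with a Lipschitz $p$th derivative. The case $p=0$ means Lipschitz functions with a subgradient oracle. The references are for the test point rates.}
\label{tab:results}
\end{table}

\section{Any-Time Rates}

\subsection{Notation and Assumptions}

Throughout, $p\ge2$ is an integer, $s\in[1,\infty]$, and
\[
q:=p+1,\qquad \alpha:=\frac{3p+1}{2}.
\]
Norms are Euclidean, or the induced operator norms. The letter $C$ denotes a positive constant that depends only on $p$ and $s$, and may change from line to line. We write $f_*=\min f$ and $a_+=\max\{a,0\}$.

\paragraph{Smooth functions.} We say that $f$ is \emph{$L$-smooth of order $p$} if
\begin{equation}\label{eq:smooth}
\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|,\qquad\forall x,y\in\R^d.
\end{equation}
The Taylor polynomial $T_x$ of degree $p$ at $x$ then satisfies
\begin{equation}\label{eq:taylor}
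|f(y)-T_x(y)|\le L\|y-x\|^q,\qquad\|\nabla f(y)-\nabla T_x(y)\|\le L\|y-x\|^p.
\end{equation}
Since $p\ge2$, adding a quadratic to $f$ does not change $L$. Let $\cF(L,R)$ be the class of convex functions, in any finite dimension, that satisfy~\eqref{eq:smooth} and have a minimizer of norm at most $R$.

\paragraph{Methods.} A method starts at $v_0=0$. Each later test point is a measurable function of a random seed and of the values $f,\nabla f,\dots,\nabla^pf$ at the earlier test points. Every oracle call counts, including those made in inner loops. The method may know $d$, $L$ and $R$. With $\Delta_t:=f(v_t)-f_*$, its worst-case error at time $t$ is
\begin{equation}
\cE_s(t):=\sup_{f\in\cF(L,R)}\frac{(\E\,\Delta_t^s)^{1/s}}{LR^q}.
\end{equation}
For $s=\infty$ the numerator is the essential supremum of $\Delta_t$, which for a deterministic method is $\Delta_t$ itself. By rescaling, a method for one pair $(L,R)$ gives a method with the same $\cE_s$ for any other pair.

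\paragraph{Factorial powers.} Let $k^{\overline r}=k(k+1)\cdots(k+r-1)$. Factorial power momentum of order $r$ uses $c_k=(r+1)/(k+r)$. It is tied to the difference property \citep{DG20}
\begin{equation}\label{eq:diff}
k^{\overline{r+1}}-(k-1)^{\overline{r+1}}=(r+1)k^{\overline r}=c_k\,k^{\overline{r+1}}.
\end{equation}

\subsection{The Optimal Rate}

\begin{thm}\label{thm:main}
Let $p\ge2$ and $s\in[1,\infty]$, and define
\[
\boxed{\;r_s(t):=t^{-(3p+1)/2}+t^{-1/s}\Big(t\sqrt{\log(t+1)}\Big)^{-(p+1)}.\;}
\]
There is a method, deterministic if $s=\infty$, such that $\cE_s(t)\le Cr_s(t)$ for all $t\ge1$. Conversely, every method satisfies
\[
\limsup_{t\to\infty}\ \cE_s(t)/r_s(t)\ge1/C.
\]
\end{thm}

The test points can therefore match the optimal output rate if and only if $s(p-1)\le2$. For second-order methods this is possible in mean and in mean square, and in no higher moment. The limit superior cannot be replaced by a limit inferior in general, since a method can spend every second call on the current output of an optimal method.

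The upper bound is Theorem~\ref{thm:upper}, and the lower bound follows from Theorem~\ref{thm:lower}. The longer proofs are in the appendix.

A price for any-time convergence is known for some restricted families of first-order methods. With predetermined step-sizes, the last iterate of the subgradient method loses a factor $\sqrt{\log t}$ \citep{KS26}, and that of smooth gradient descent loses a polynomial factor \citep{JH26}. Momentum removes both losses. \citet{VG26} prove a loss in the gradient norm for non-adaptive linear-span methods. The loss in Theorem~\ref{thm:main} is in the function value, and no choice of method removes it.

\section{From Momentum to Tensor Methods}

The accelerated tensor methods of \citet{Nes08}, \citet{Baes09} and \citet{Nes21} have outputs $x_k$ that converge at the rate $k^{-(p+1)}$. They also call the oracle at momentum points $y_k$, and their analysis does not bound $f(y_k)$. Closeness of $y_k$ to $x_k$ is not enough, because~\eqref{eq:smooth} allows an arbitrarily large Hessian.

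We add a \emph{guard}. Before calling the oracle, we move $y_k$ to the nearest point that the previous Taylor model certifies. With $z_0=x_0$ and the order $p$ momentum $c_k=q/(k+p)$, the guarded tensor method (\GTM) is
\begin{equation}\label{eq:gtm}
\begin{aligned}
y_k&=(1-c_{k+1})x_k+c_{k+1}z_k,\\
u_k&\in\argmin_v\big\{\|v-y_k\|\;:\;T_{x_k}(v)\le f(x_k)+4H\|y_k-x_k\|^q\big\},\\
x_{k+1}&\in\argmin_v\big\{T_{u_k}(v)+H\|v-y_k\|^q\big\},\\
z_{k+1}&=\argmin_z\Big\{\sum_{i=1}^{k+1}q\,i^{\overline p}\,\langle\nabla f(x_i),z\rangle+K\|z-x_0\|^q\Big\},
\end{aligned}
\end{equation}
where $H=2^qL$ and $K=(4q^2)^qH$. Since $u_0=x_0$, the test points are $x_0,x_1,u_1,x_2,u_2,\dots$.

\begin{thm}\label{thm:gtm}
Let $f$ be convex and $L$-smooth of order $p$, let $x_*$ be a minimizer, and let $\sigma=\|x_0-x_*\|$. For all $k\ge1$ the iterates of~\eqref{eq:gtm} satisfy
\[
\max\{f(x_k),f(u_k)\}-f_*\le\frac{CL\sigma^q}{k^{\overline q}},\qquad\|\nabla f(x_k)\|\le\frac{CL\sigma^p}{k^p}.
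\]
\end{thm}

Apart from the guard, the proof is the estimate sequence argument of the works above. By Theorem~\ref{thm:main}, momentum of order $p$ already gives the best exponent available to a deterministic method. The method does not need to know $\sigma$, which will let us use it as an inner solver.

We count only oracle calls, but the subproblems in~\eqref{eq:gtm} can be made convex. They are convex as written when $p=2$. For larger $p$ we may replace $T_x$ by the convex model $T_x+L\|\cdot-x\|^q$ \citep{Nes21}, which satisfies~\eqref{eq:taylor} with $(q+1)L$ in place of $L$.

\section{Properties of Momentum Points}

A step of length $h$ into unexplored territory can cost an error of order $Lh^q$. To improve on Theorem~\ref{thm:gtm} we must show that this cost is rarely paid. The next result bounds it by the distance between the momentum point and the \emph{next} good point.

\begin{prop}\label{prop:extra}
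Let $F$ be convex and $L$-smooth of order $p$, with minimum $F_*$. Suppose that $F-F_*\le\epsilon$ at three points $x^-$, $x$ and $x^+$. Let $w=x+\beta(x-x^-)$ with $\beta\in[0,1]$, and put $h=\|w-x\|$ and $\sigma=\|w-x^+\|$. Then
\[
\boxed{\;F(w)-F_*\le C\epsilon+CL\,\sigma^2(h+\sigma)^{p-1}.\;}
\]
\end{prop}

\begin{proof}
Let $e=w-x^+$ and define the non-negative convex function
\[
\phi(a,b)=F\big(x+a(w-x)-be\big)-F_*.
\]
The point $2x-w$ lies between $x^-$ and $x$, so $\phi\le\epsilon$ at $(-1,0)$, $(0,0)$ and $(1,1)$. Hence $0\le\phi\le\epsilon$ on the triangle with these vertices, which lies in the box $Q=[-1,1]\times[0,2]$.

Let $\Psi=\partial_b^2\phi=\nabla^2F(\cdot)[e,e]\ge0$, and let $P$ be its Taylor polynomial of degree $p-2$ at the origin. By~\eqref{eq:smooth},
\[
|\Psi-P|\le E:=L\sigma^2(h+2\sigma)^{p-1}\quad\text{on }Q.
\]
Fix a smooth non-zero function $\chi\ge0$ supported inside the triangle. Integrating by parts twice gives $\int\chi\Psi=\int\phi\,\partial_b^2\chi\le C\epsilon$. Since $\Psi\ge0$, it follows that $\int\chi|P|\le C(\epsilon+E)$. The map $P\mapsto\int\chi|P|$ is a norm on the finite-dimensional space of polynomials of degree at most $p-2$ in two variables. By equivalence of norms $\sup_Q|P|\le C(\epsilon+E)$, and so $\sup_Q\Psi\le C(\epsilon+E)$. Finally, because $\phi\ge0$,
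\[
F(w)-F_*=\phi(1,0)\le\phi(1,0)+\phi(1,2)\le2\phi(1,1)+\sup_Q\Psi.\qedhere
\]
\end{proof}

The power $\sigma^2$ is what we need, since the energy of a momentum method controls the sum of these squares along the trajectory.

\section{From Tensor Methods to Optimal Rates}

Our method works in epochs, given in Algorithm~\ref{alg:epoch}. An epoch is an accelerated proximal point method \citep{Gul92} with the extragradient correction of \citet{MS13}. As in \citet{KG22}, the proximal parameters are fixed in advance and the cost of the inner solver is bounded in total.

Three features control the test points. The inner solver starts at the exact extrapolation $w_k$, where Proposition~\ref{prop:extra} applies. The epoch ends as soon as the objective has dropped by $\mu D^2$, which caps the kinetic energy and keeps all steps of length $O(D/n)$. The momentum has order $2$, so that the proximal parameters start small and the first step is short as well.

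\begin{algorithm}[ht]
\caption{$\texttt{Epoch}(F,\mu,x_0,n,D)$}\label{alg:epoch}
\begin{algorithmic}
\State \textbf{Parameters:} $c_k=\dfrac3{k+2}$, \ $A_k=\dfrac{2\,k^{\overline3}}{\mu\,n^{\overline3}}$, \ $\lambda_k=c_k^2A_k$, \ $\gamma=\dfrac{\mu D\sqrt n}5$
\State \textbf{Initialize:} $z_0=x_{-1}=x_0$
\For{$k=0,\dots,n-1$}
\State $y_k=(1-c_{k+1})x_k+c_{k+1}z_k$
\State $w_k=x_k+\frac{k-1}{k+3}(x_k-x_{k-1})$ \Comment{\texttt{momentum point}}
\State Run \GTM{} from $w_k$ on $\Phi_k=F+\frac1{2\lambda_{k+1}}\|\cdot-y_k\|^2$
\State Let $x_{k+1}$ be its first test point with $\|\nabla\Phi_k\|\le\gamma$
\State $z_{k+1}=z_k-c_{k+1}A_{k+1}\nabla F(x_{k+1})$
\State \textbf{if} $F(x_{k+1})\le F(x_0)-\mu D^2$ \textbf{then return} $x_{k+1}$ \Comment{\texttt{descent epoch}}
\EndFor
\State \textbf{return} $x_n$ \Comment{\texttt{full epoch}}
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:epoch}
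Let $F$ be $\mu$-strongly convex and $L$-smooth of order $p$. Suppose that
\begin{equation}\label{eq:epochcond}
\epsilon_0:=F(x_0)-F_*\le7n\mu D^2\qquad\text{and}\qquad\mu\ge LD^{p-1}n^{-\alpha}.
\end{equation}
Then Algorithm~\ref{alg:epoch} has the following properties.
\begin{enumerate}
\item[(i)] It makes at most $Cn$ oracle calls.
\item[(ii)] At its $l$th test point $F-F_*\le C(\epsilon_0+\mu D^2)+e_l$, where $e_l\ge0$ and $\sum_le_l\le CL(D/n)^q$.
\item[(iii)] If the epoch is full, then $F(x_n)-F_*\le2\mu D^2$.
\end{enumerate}
\end{prop}

By (ii), all the steps of an epoch together incur no more excess error than a single unlucky step of length $D/n$.

Algorithm~\ref{alg:anytime} uses epochs to follow the minimizers of $F_\mu=f+\frac\mu2\|\cdot\|^2$ as $\mu$ decreases. It runs in stages $j=1,2,\dots$, with radii
\begin{equation}\label{eq:radii}
D_j=R\quad\text{if }s(p-1)\le2,\qquad D_j=R/\sqrt j\quad\text{otherwise}.
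\end{equation}
In the second case the method finds accurate points polynomially earlier than the rate $r_s$ requires, and it spends this lead on taking shorter steps.

\begin{algorithm}[ht]
\caption{The any-time method, with integer constants $M$ and $B$}\label{alg:anytime}
\begin{algorithmic}
\State \textbf{Initialize:} $x\in\argmin_v\{T_0(v)+2L\|v\|^q\}$, \ $i=0$
\For{$j=1,2,\dots$} \Comment{\texttt{stage}}
\State Draw a delay uniformly from $\{0,\dots,B2^j\}$, and call the oracle at $x$ that many times
\While{$i<\alpha j$ and fewer than $M$ epochs have been run in this stage}
\State $\mu=LR^{p-1}2^{-i}$
\State $x\leftarrow\texttt{Epoch}(F_\mu,\mu,x,2^j,D_j)$
\State \textbf{if} the epoch was full \textbf{then} $i\leftarrow i+1$
\EndWhile
\State Call the oracle at $x$ until the stage has made $2B2^j$ calls
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
There are $M$ and $B$, depending only on $p$ and $s$, for which Algorithm~\ref{alg:anytime} satisfies $\cE_s(t)\le Cr_s(t)$ for all $t\ge1$. For $s=\infty$ this also holds with all delays set to zero.
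\end{thm}

The delays are the only use of randomness. They turn the bound on a sum in Proposition~\ref{prop:epoch} into a bound on an expectation. Without them the method is deterministic, and the same rate holds for the $s$th power mean of the errors over each stage.

\section{A Speed Limit for All Methods}

\begin{thm}\label{thm:lower}
Let $\omega=1/(q+1/s)$. Every method satisfies the following for all $n\ge1$.
\begin{enumerate}
\item[(a)] $\cE_s(n)\ge n^{-\alpha}/C$.
\item[(b)] If $\cE_s(n)\le1/C$, then
\begin{equation}\label{eq:speed}
\sum_{t=1}^n\min\{1,\cE_s(t)\}^{\omega}\ \ge\ \frac1C\left(\log\frac1{\cE_s(n)}\right)^{1-q\omega/2}.
\end{equation}
\end{enumerate}
\end{thm}

Part (a) is the usual oracle bound. It is due to \citet{ASS19} for deterministic methods, and to \citet{GKNS21}, up to a logarithm, for randomized ones. We include a short proof without the logarithm. Part (b) is the new obstruction. It holds even if the method knows $n$.

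To see that Theorem~\ref{thm:lower} gives the lower bound in Theorem~\ref{thm:main}, note that one of the two terms of $r_s(t)$ dominates for all large $t$. If it is the first, we use (a). If it is the second, suppose that $\cE_s(t)\le\varepsilon\,t^{-1/\omega}\log^{-q/2}(t+1)$ for all large $t$. Since $q\omega\le1$, the left side of~\eqref{eq:speed} is at most $O(1)+2\varepsilon^\omega(\log n)^{1-q\omega/2}$. The right side is eventually at least $(\log n)^{1-q\omega/2}/C$. Letting $n\to\infty$ gives $\varepsilon\ge1/C$.

The hard function for (b) has two parts. A very shallow \emph{guide} leads the method along $m\approx\log(1/\cE_s(n))$ hidden orthogonal directions, one after another, for a distance of about $R/\sqrt m$ each. Across each direction stands a steep \emph{wall} at a random position. The wall is tilted towards a further hidden direction, so it does not change the minimum, but the method cannot find the way around it before touching it. Overshooting a wall by $h$ costs about $Lh^q$. A deterministic method can thus advance only about $R\,\cE_\infty(t)^{1/q}$ at time $t$, and it has a distance $R\sqrt m$ to cover.

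The tension between short steps and total progress also drives one-dimensional examples for non-adaptive methods in \citet{KS26} and \citet{VG26}. \citet{GBR21} use geometrically separated scales to show that the path length of gradient descent can grow like the square root of a logarithm. Hiding directions by a random rotation follows \citet{WS16} and \citet{CDHS20}.

\section{Conclusion}

Momentum gives the optimal rate at every test point for Lipschitz functions and for Lipschitz gradients. At every higher order of smoothness, no deterministic method can do so. Factorial power momentum of order $p$ attains the best possible exponent, and random timing gains up to one more power of $t$ in expectation. Our optimal method uses exact derivatives and knows $L$ and $R$, and we have not tried to make its constants small. Whether the same rates can be reached without knowing $L$ and $R$ remains open.

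\appendix

\section{The Guarded Tensor Method}

The minimizers in~\eqref{eq:gtm} exist, because the set defining $u_k$ is closed and contains $x_k$, and because $T_{u_k}$ has degree less than $q$.

\begin{lem}\label{lem:guard}
Fix $k\ge0$ and write $x,y,u,x^+$ for $x_k,y_k,u_k,x_{k+1}$. Let $h=\|y-x\|$, $\rho=\|x^+-y\|$ and $g=\nabla f(x^+)$. Then
\[
f(u)\le f(x)+5Hh^q,\qquad\langle g,y-x^+\rangle\ge2H\rho^q,\qquad\|g\|\le2qH\rho^p.
\]
\end{lem}

\begin{proof}
Let $S=\{v:T_x(v)\le f(x)+4Hh^q\}$. Since $x\in S$, we have $\|u-y\|\le h$ and $\|u-x\|\le2h$. The first claim follows from~\eqref{eq:taylor} and $L(2h)^q=Hh^q$.

Next we show that $\|u-y\|\le\rho$. This is clear if $\rho\ge h$. Otherwise $x$, $u$ and $x^+$ are within $2h$ of each other. Using~\eqref{eq:taylor} three times, and the minimality of $x^+$ in the third step,
\[
T_x(x^+)\le f(x^+)+Hh^q\le T_u(x^+)+2Hh^q\le T_u(x)+3Hh^q\le f(x)+4Hh^q.
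\]
Thus $x^+\in S$, and $\|u-y\|\le\rho$ by the choice of $u$.

It follows that $\|x^+-u\|\le2\rho$. The optimality condition for $x^+$ is $\nabla T_u(x^+)=qH\rho^{q-2}(y-x^+)$, so~\eqref{eq:taylor} gives
\[
\big\|g-qH\rho^{q-2}(y-x^+)\big\|\le L(2\rho)^p=\tfrac12H\rho^p.
\]
Since $q\ge3$, this implies the other two claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gtm}}

Let $A_k=k^{\overline q}$ and $\rho_k=\|x_k-y_{k-1}\|$, with $\rho_0=0$. By~\eqref{eq:diff}, $a_k:=A_k-A_{k-1}=qk^{\overline p}=c_kA_k$. From $k^q\le A_k\le(k+p)^q$ we get
\begin{equation}\label{eq:cA}
A_k^{-1/q}\le1/k\le c_k\le qA_k^{-1/q}.
\end{equation}
The point $z_k$ minimizes
\[
\psi_k(z)=K\|z-x_0\|^q+\sum_{i=1}^ka_i\big[f(x_i)+\langle\nabla f(x_i),z-x_i\rangle\big].
\]
The function $\|\cdot\|^q$ exceeds its linearization at any point $z'$ by at least $2^{2-q}\|\cdot-z'\|^q$ \citep[Lemma~4]{Nes08}. Therefore
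\begin{equation}\label{eq:unif}
\psi_k(z)\ge\psi_k(z_k)+2^{-q}K\|z-z_k\|^q.
\end{equation}

We show by induction that
\begin{equation}\label{eq:estimate}
\psi_k(z_k)\ge A_kf(x_k)+HA_k\rho_k^q.
\end{equation}
Both sides vanish for $k=0$. Suppose that~\eqref{eq:estimate} holds for $k$, and write $A,a,\rho,g$ for $A_{k+1}$, $a_{k+1}$, $\rho_{k+1}$, $\nabla f(x_{k+1})$. We combine~\eqref{eq:unif}, the inequality $f(x_k)\ge f(x_{k+1})+\langle g,x_k-x_{k+1}\rangle$, and the identity $A_kx_k+az_k=Ay_k$ to get
\[
\psi_{k+1}(z)\ge Af(x_{k+1})+A\langle g,y_k-x_{k+1}\rangle-a\|g\|\|z-z_k\|+2^{-q}K\|z-z_k\|^q.
\]
By Lemma~\ref{lem:guard} the second term is at least $2HA\rho^q$. By the same lemma, by~\eqref{eq:cA}, and by $X^pY\le X^q+Y^q$,
\[
a\|g\|\|z-z_k\|\le H\big(A^{1/q}\rho\big)^p\cdot2q^2\|z-z_k\|\le HA\rho^q+2^{-q}K\|z-z_k\|^q.
\]
This proves~\eqref{eq:estimate} for $k+1$.

Convexity gives $\psi_k(x_*)\le A_kf_*+K\sigma^q$. Together with~\eqref{eq:unif} and~\eqref{eq:estimate}, this yields
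\[
A_k\big(f(x_k)-f_*\big)+HA_k\rho_k^q+2^{-q}K\|z_k-x_*\|^q\le K\sigma^q.
\]
The first term gives the bound on $f(x_k)$. The second gives $\rho_k\le4q^2\sigma/k$, and then Lemma~\ref{lem:guard} gives the bound on the gradient. The third gives $\|z_k-x_*\|\le2\sigma$. Using~\eqref{eq:cA},
\[
\|x_k-x_*\|\le\|y_{k-1}-x_*\|+\rho_k\le(1-c_k)\|x_{k-1}-x_*\|+c_k(2+4q^2)\sigma,
\]
so $\|x_k-x_*\|\le(2+4q^2)\sigma$ for all $k$. Hence $\|y_k-x_k\|=c_{k+1}\|z_k-x_k\|\le C\sigma A_k^{-1/q}$, and Lemma~\ref{lem:guard} gives the bound on $f(u_k)$.\qed

\section{Convergence of the Any-Time Method}

\subsection{Proof of Proposition~\ref{prop:epoch}}

Let $\delta=\mu D^2$, and let $N\le n$ be the number of iterations performed. Each iteration terminates by Theorem~\ref{thm:gtm}. We have $\lambda_k=\frac{18}{\mu n^{\overline3}}\frac{k(k+1)}{k+2}$, so for $1\le k\le n$
\begin{equation}\label{eq:lambda}
\lambda_k\le\lambda_{k+1}\le3\lambda_k,\quad\lambda_1\le\frac{12}{\mu n^3},\quad\lambda_k\le\frac{18}{\mu n^2},\quad\lambda_k\gamma\le\frac{4D}{n^{3/2}},\quad\gamma^2\sum_{i=1}^n\lambda_i\le\delta.
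\end{equation}
Write $F_k=F(x_k)$, $h_k=\|y_k-x_k\|$ and $\rho_k=\|x_k-y_{k-1}\|$. Let $\hat x_k$ be the minimizer of $\Phi_k$, and let $\sigma_k=\|w_k-\hat x_k\|$.

\paragraph{One step.} For $1\le k\le N$ define
\[
\tilde x_k:=y_{k-1}-\lambda_k\nabla F(x_k)=(1-c_k)x_{k-1}+c_kz_k.
\]
Since $x_k-\tilde x_k=\lambda_k\nabla\Phi_{k-1}(x_k)$, we have $\|\tilde x_k-x_k\|\le\lambda_k\gamma$. For any $v$, expanding the squares around $x_k$ and using convexity gives
\begin{align}
\|\tilde x_k-v\|^2-\|y_{k-1}-v\|^2&=\|\tilde x_k-x_k\|^2-\rho_k^2+2\lambda_k\langle\nabla F(x_k),v-x_k\rangle\nonumber\\
&\le\lambda_k^2\gamma^2-\rho_k^2+2\lambda_k\big(F(v)-F_k\big).\label{eq:onestep}
\end{align}

\paragraph{Proof of (iii).} Let $x_F$ minimize $F$, and take $v=(1-c_k)x_{k-1}+c_kx_F$ in~\eqref{eq:onestep}. We use convexity, divide by $c_k^2$, and apply $(1-c_k)A_k=A_{k-1}$ from~\eqref{eq:diff}:
\[
\|z_k-x_F\|^2+2A_k(F_k-F_*)\le\|z_{k-1}-x_F\|^2+2A_{k-1}(F_{k-1}-F_*)+A_k\lambda_k\gamma^2.
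\]
In a full epoch we can telescope up to $n$, where $A_n=2/\mu$. By~\eqref{eq:lambda} and strong convexity,
\[
F_n-F_*\le\frac\mu4\|x_0-x_F\|^2+\frac\delta2\le\frac12(F_0-F_*)+\frac\delta2.
\]
A full epoch also has $F_0<F_n+\delta$, and so $F_n-F_*\le2\delta$.

\paragraph{Energy.} Let $1\le k<N$ and $\beta_k=\frac{k-1}{k+3}=c_{k+1}(1-c_k)/c_k$. Then
\[
y_k-x_k=c_{k+1}(z_k-x_k)=\beta_k(\tilde x_k-x_{k-1})+c_{k+1}(\tilde x_k-x_k).
\]
Since $\beta_k+c_{k+1}\le1$, this gives
\begin{equation}\label{eq:yw}
\|y_k-w_k\|\le\lambda_k\gamma,\qquad h_k^2\le\|\tilde x_k-x_{k-1}\|^2+\lambda_k^2\gamma^2.
\end{equation}
Taking $v=x_{k-1}$ in~\eqref{eq:onestep} now yields
\[
h_k^2+\rho_k^2\le h_{k-1}^2+2\lambda_k(F_{k-1}-F_k)+2\lambda_k^2\gamma^2.
\]
We divide by $\lambda_k$ and sum. As $\lambda_k$ is increasing and $h_0=0$,
\begin{equation}\label{eq:energy}
\frac{h_k^2}{\lambda_k}+\sum_{i=1}^k\frac{\rho_i^2}{\lambda_i}\le2(F_0-F_k)+2\delta.
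\end{equation}
This has two consequences for $0\le k<N$, both trivial when $k=0$. First,
\begin{equation}\label{eq:good}
\max\{F_k,\,F(\hat x_k),\,\Phi_k(\hat x_k)\}\le\Phi_k(x_k)=F_k+\frac{h_k^2}{2\lambda_{k+1}}\le F_0+\delta.
\end{equation}
Second, the epoch did not stop at $x_k$, so $F_0-F_k<\delta$ and
\begin{equation}\label{eq:slow}
h_k^2+\sum_{i=1}^k\rho_i^2\le4\delta\lambda_n\le\frac{72D^2}{n^2}.
\end{equation}

\paragraph{Total bend.} We claim that
\begin{equation}\label{eq:bend}
\sum_{k=0}^{N-1}\sigma_k^2\le\frac{CD^2}{n^2}.
\end{equation}
Strong convexity of $\Phi_k$ gives $\|v-\hat x_k\|\le\lambda_{k+1}\|\nabla\Phi_k(v)\|$ for all $v$. With~\eqref{eq:lambda}, \eqref{eq:yw} and $w_0=y_0$, we obtain
\[
\sigma_k\le\|w_k-y_k\|+\rho_{k+1}+\|x_{k+1}-\hat x_k\|\le\rho_{k+1}+8Dn^{-3/2}.
\]
By~\eqref{eq:slow} this accounts for the terms with $k\le N-2$. It remains to bound the term $k=N-1$. If $k\ge1$, then $\lambda_k\|\nabla F(x_k)\|=\|y_{k-1}-\tilde x_k\|\le\rho_k+\lambda_k\gamma$, so
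\[
\|x_k-\hat x_k\|\le\lambda_{k+1}\|\nabla F(x_k)\|+h_k\le3(\rho_k+\lambda_k\gamma)+h_k\le CD/n.
\]
Also $\|w_k-x_k\|\le h_k+\lambda_k\gamma\le CD/n$, and hence $\sigma_k\le CD/n$. If $k=0$, then $\Phi_0(\hat x_0)\le F_0$ gives $\sigma_0^2\le2\lambda_1\epsilon_0\le168D^2/n^2$ by~\eqref{eq:epochcond} and~\eqref{eq:lambda}. This proves~\eqref{eq:bend}.

\paragraph{Proof of (i).} By~\eqref{eq:epochcond} we have $L/\gamma\le5(n^{3/2}/D)^p$. The gradient bound in Theorem~\ref{thm:gtm} shows that the $k$th run of \GTM{} makes at most
\[
C\big(1+\sigma_k(L/\gamma)^{1/p}\big)\le C\big(1+\sigma_kn^{3/2}/D\big)
\]
calls. By Cauchy--Schwarz and~\eqref{eq:bend}, $\sum_k\sigma_k\le CD/\sqrt n$. The total is therefore at most $Cn$.

\paragraph{Proof of (ii).} The $k$th run starts at $w_k$, and $w_0=x_0$. For $k\ge1$ we apply Proposition~\ref{prop:extra} to the points $x_{k-1}$, $x_k$ and $\hat x_k$. By~\eqref{eq:good} we may take $\epsilon=\epsilon_0+\delta$. Both $\|w_k-x_k\|$ and $\sigma_k$ are at most $CD/n$, so
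\[
F(w_k)-F_*\le C(\epsilon_0+\delta)+CL\sigma_k^2(D/n)^{p-1}.
\]
For each $l\ge1$ the run has at most two test points with inner index $l$. By Theorem~\ref{thm:gtm} and~\eqref{eq:good}, each such point $v$ satisfies
\[
F(v)-F_*\le\Phi_k(v)-F_*\le\epsilon_0+\delta+CL\sigma_k^q/l^q.
\]
The excess terms of the $k$th run thus sum to at most $CL\sigma_k^2(D/n)^{p-1}$. Summing over $k$ with~\eqref{eq:bend} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $x(\mu)$ minimize $F_\mu$. Comparing objective values shows that $\|x(\mu)\|$ is non-increasing in $\mu$ and at most $R$. Define the normalized gap
\[
G_\mu(x)=\frac{F_\mu(x)-F_\mu(x(\mu))}\mu.
\]
We write $G$ for its value at the current point $x$ and the current $\mu=LR^{p-1}2^{-i}$.

\paragraph{Halving $\mu$.} Since $F_{\mu/2}=F_\mu-\frac\mu4\|\cdot\|^2$,
\[
G_{\mu/2}(x)\le2G_\mu(x)+\tfrac12\big(\|x(\mu/2)\|^2-\|x\|^2\big).
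\]
The inequality $F_{2\mu}(x)\ge F_{2\mu}(x(2\mu))$ gives $\|x\|^2\ge\|x(2\mu)\|^2-2G_\mu(x)$. Hence
\begin{equation}\label{eq:halve}
G_{\mu/2}(x)\le3G_\mu(x)+\xi(\mu),\qquad\xi(\mu):=\tfrac12\big(\|x(\mu/2)\|^2-\|x(2\mu)\|^2\big).
\end{equation}
The numbers $\xi(\mu)$ are non-negative, and their sum over all halvings telescopes to at most $R^2$.

\paragraph{An invariant.} We show that $G\le7R^2$ before every epoch. By~\eqref{eq:taylor}, the initial point satisfies $f(x)+L\|x\|^q\le f_*+3LR^q$. So $\|x\|^2\le3R^2$, and initially $G\le3R^2+\frac32R^2$.

Suppose that $G\le7R^2$ before an epoch of stage $j$. Since $R^2/2^j\le D_j^2\le R^2$ and $i<\alpha j$, both conditions in~\eqref{eq:epochcond} hold. A descent epoch lowers $G$ by at least $D_j^2$. After a full epoch and the halving that follows it, Proposition~\ref{prop:epoch}(iii) and~\eqref{eq:halve} give
\begin{equation}\label{eq:afterfull}
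G\le6D_j^2+\xi(\mu)\le7R^2.
\end{equation}
This proves the invariant, so Proposition~\ref{prop:epoch} applies to every epoch.

\paragraph{Progress.} Let $i_j$ be the value of $i$ at the end of stage $j$, with $i_0=0$. We choose $M$ so that
\begin{equation}\label{eq:progress}
i_j\ge\alpha'j\quad\text{for all }j,
\end{equation}
where $\alpha'=\alpha$ if $s(p-1)\le2$, and $\alpha'>q+1/s$ otherwise.

In the first case $D_j=R$, so any eight consecutive epochs include a full one. Thus $M=8\lceil\alpha\rceil$ suffices, by induction on $j$.

In the second case $\alpha>q+1/s$. Fix $\kappa\in(0,1/2)$ such that $\alpha':=(1-\kappa)\alpha>q+1/s$, and suppose that $i_j<\alpha'j$. Every stage $l\in[(1-\kappa)j,\,j]$ then has $i_l<\alpha l$, so it runs all $M$ epochs. There are at least $\kappa j$ such stages, and they have $R^2/j\le D_l^2\le2R^2/j$. At most $\alpha j$ of their epochs are full. By~\eqref{eq:afterfull}, these raise $G$ by at most $(12\alpha+1)R^2$ in total. Each descent epoch lowers $G$ by at least $R^2/j$, and $0\le G\le7R^2$, so there are at most $(12\alpha+8)j$ descent epochs. Therefore $M\kappa\le13\alpha+8$, and any larger $M$ gives~\eqref{eq:progress}.

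\paragraph{The errors.} By Proposition~\ref{prop:epoch}(i) we can choose $B$ so that the epochs of stage $j$ make at most $B2^j$ calls. Stage $j$ then occupies a fixed set of times, all at most $4B2^j$. The sequence of points visited by the epochs does not depend on the delays.

For every $v$ we have $f(v)-f_*\le\mu G_\mu(v)+\mu R^2/2$. In stage $j$ we have $\mu R^2\le LR^q2^{-\alpha'(j-1)}$ by~\eqref{eq:progress}. So at a time $t$ in this stage, the invariant and Proposition~\ref{prop:epoch}(ii) give
\[
\Delta_t\le CLR^q2^{-\alpha'j}+e(t).
\]
Here $e(t)$ is the excess $e_l$ of the call made at time $t$, and $e(t)=0$ if that call is not part of an epoch. The excesses of the stage sum to at most $CL(D_j2^{-j})^q$. Each call falls at time $t$ with probability at most $2^{-j}$, so $\E\,e(t)^s\le2^{-j}(\sum_le_l)^s$ for $s<\infty$. Hence
\[
\cE_s(t)\le C\,2^{-\alpha'j}+C\,2^{-j(q+1/s)}(D_j/R)^q.
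\]
For $s=\infty$ this bound holds for any choice of delays. If $s(p-1)\le2$, then $\alpha'=\alpha\le q+1/s$ and the right side is at most $C2^{-\alpha j}$. Otherwise it is at most $C2^{-j(q+1/s)}j^{-q/2}$. Since $t\le4B2^j$, in both cases $\cE_s(t)\le Cr_s(t)$.\qed

\section{Lower Bounds}

\subsection{Hiding the Coordinates}

Call $g:\R^N\to[0,\infty)$ \emph{admissible with radius $R$} if it is convex and $C_1$-smooth of order $p$, and if $g$ and its first $p$ derivatives vanish at some point of norm at most $R$. Here $C_1$ depends only on $p$, and is large enough for the two constructions below. We will use that $\sum_i(\ell_i(\theta))_+^q$ is $q!\,2^q$-smooth of order $p$ whenever the affine map $(\ell_i)_i$ is $2$-Lipschitz.

Let $U\in\R^{d\times N}$ have orthonormal columns. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$, and define
\[
f_g(x)=\chi\big(\|x\|/R\big)\,g(U^\top x)+\Lambda\big(\|x\|-R\big)_+^q,\qquad
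\theta(x)=\begin{cases}U^\top x&\text{if }\|x\|\le3R,\\0&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{lem:embed}
There are $\Lambda$ and $L$, depending only on $p$, such that for every admissible $g$ we have $f_g\in\cF(L,R)$, $\min f_g=0$ and $f_g(x)\ge g(\theta(x))$. If $g$ and $\tilde g$ agree near $\theta(x)$, then $f_g$ and $f_{\tilde g}$ agree near $x$.
\end{lem}

\begin{proof}
Taylor's theorem gives $\|\nabla^jg\|\le CR^{q-j}$ for $0\le j\le p$ on the ball of radius $3R$. The $j$th derivative of $\|x\|$ has norm at most $C\|x\|^{1-j}$. By the chain and product rules, the first term of $f_g$ is $C$-smooth of order $p$ and its Hessian has norm at most $CR^{q-2}$. By the chain rule, $(\|x\|-R)_+^q$ is also $C$-smooth of order $p$.

Outside the shell $2R\le\|x\|\le3R$, both terms have positive semidefinite Hessians. On the shell, the Hessian of $(\|x\|-R)^q$ is at least $R^{q-2}I$. So $f_g$ is convex when $\Lambda$ is large. It is non-negative, and it vanishes at $U\theta_*$ if $g(\theta_*)=0$ and $\|\theta_*\|\le R$.

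The bound $f_g(x)\ge g(\theta(x))$ is clear for $\|x\|\le2R$. Elsewhere $f_g(x)\ge\Lambda R^q\ge g(\theta(x))$ when $\Lambda$ is large. The last claim follows from the definition of $f_g$.
\end{proof}

From now on $U$ is uniformly random and independent of the seed. We run the given method on $f_g$ and write $\theta^t=\theta(v_t)$, so that $\theta^0=0$. Probabilities are taken over both the seed and the function. By Lemma~\ref{lem:embed},
\begin{equation}\label{eq:transfer}
\Delta_t\ge g(\theta^t),\qquad\E\,\Delta_t\le(\E\,\Delta_t^s)^{1/s}\le CR^q\,\cE_s(t).
\end{equation}

\begin{lem}\label{lem:hide}
For each $l\le N$, let $g_l$ be an admissible function that does not depend on the $l$th coordinate. Let $\zeta>0$ and $d\ge N+9R^2Nn/\zeta$. Then the following event $\cG$ has probability at least $1-\zeta$. For all $t\le n$ and $l\le N$, if $g=g_l$ near each of $\theta^0,\dots,\theta^{t-1}$, then $|\theta_l^t|<1$.
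\end{lem}

\begin{proof}
Run the method on $f_{g_l}$ with the same seed, and call the test points $\bar v_t$. They are determined by the seed and the columns of $U$ other than the $l$th. Given these, the $l$th column is uniform on the unit sphere of a subspace of dimension $d-N+1$. By Chebyshev's inequality,
\[
\PP\big(|\theta(\bar v_t)_l|\ge1\big)\le\frac{9R^2}{d-N+1}.
\]
If $g=g_l$ near $\theta^0,\dots,\theta^{t-1}$, then $v_t=\bar v_t$ by Lemma~\ref{lem:embed} and induction. A union bound over $l\le N$ and $1\le t\le n$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

We use a chain in the style of \citet{ASS19}, with flat zones as in \citet{WS16}. Let $N=2(n+1)$, let $\theta_0$ denote the constant $2N$, and put
\[
g(\theta)=\sum_{l=0}^{N-1}(\theta_l-\theta_{l+1}-2)_+^q.
\]
The point with $\theta_l=2(N-l)$ shows that $g$ is admissible with radius $R=2N^{3/2}$. Let $g_l$ be $g$ without the terms that contain $\theta_l$, and apply Lemma~\ref{lem:hide} with $\zeta=1/2$.

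For $l\ge2$ we have $g=g_l$ near any point whose coordinates from $l-1$ onwards lie in $(-1,1)$. By induction on $t$, on $\cG$ we have $|\theta_l^t|<1$ whenever $t\le n$ and $l>t$. In particular
\[
\sum_{l=0}^n(\theta_l^n-\theta_{l+1}^n-2)\ge2N-1-2(n+1)\ge n+1,
\]
and Jensen's inequality gives $g(\theta^n)\ge n+1$. By~\eqref{eq:transfer}, $(n+1)/2\le Cn^{3q/2}\cE_s(n)$. This is the claim, since $3q/2-1=\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Let $m=\lfloor\log(1/\cE_s(n))/C_0\rfloor$, where $C_0$ is a large constant chosen below. By (a) it is finite, and by the hypothesis we may assume that $m\ge1$.

\paragraph{The function.} Write $\theta=(a,a')\in\R^m\times\R^m$ and $\pi_i(\theta)=a_i+a_i'$. Let $\psi$ be the product of $m$ copies of a fixed smooth probability density supported in $[-1,1]$. The guide is the convolution
\[
V=m^{-p}\,(V_0*\psi),\qquad V_0(a)=\max\Big\{0,\ \max_{1\le i\le m}8^{-i}(8-a_i)\Big\}.
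\]
Let $b_1,\dots,b_m$ be uniform on $[2,4]$, independent of each other and of everything else, and put
\[
g(\theta)=V(a)+\sum_{i=1}^m\big(\pi_i(\theta)-b_i\big)_+^q.
\]
We call the $i$th term of the sum \emph{wall $i$}.

The function $V_0$ is convex and $1$-Lipschitz. Any $p$th derivative of $\psi$ along unit directions has $L^1$ norm at most $Cm^{p/2}$. So $V$ is convex and $C$-smooth of order $p$. Also $g$ vanishes near the point with all $a_i=10$ and $a_i'=-10$. Thus $g$ is admissible with radius $R=15\sqrt m$.

We apply Lemma~\ref{lem:hide}, conditionally on $b$, with $\zeta=1/(8m)$. For the coordinate $a_i'$, the comparison function is $g$ without wall $i$. For the coordinate $a_i$, we also remove the $i$th term from the maximum in $V_0$.

\paragraph{The walls are met in order.} Let $\tau_i\le\infty$ be the first time $t$ with $\pi_i(\theta^t)\ge b_i$. We claim that on $\cG$, for every $i$ and every $t\le\min\{\tau_i,n\}$, the point $\theta^t$ satisfies
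\begin{equation}\label{eq:order}
|a_i'|<1,\qquad\text{and}\qquad|a_l|<1,\ \ |a_l'|<1\quad\text{for all }l>i.
\end{equation}
Fix $i$ and use induction on $t$. At each earlier point~\eqref{eq:order} holds and $\pi_i<b_i\le4$, so $a_i<5$. For $l>i$ we have $\pi_l<2\le b_l$ there. So all walls $l\ge i$ vanish near that point. On the region over which $V_0$ is averaged, the $i$th term of the maximum exceeds $2\cdot8^{-i}$, while each term $l>i$ is below $10\cdot8^{-l}<2\cdot8^{-i}$. Hence $g$ agrees near that point with the comparison function of every coordinate in~\eqref{eq:order}, and the definition of $\cG$ gives~\eqref{eq:order} at time $t$.

We draw two conclusions. First, on $\cG$ and for each $t\le n$,
\begin{equation}\label{eq:one}
\text{at most one index $i$ has both $\tau_i\ge t$ and $\pi_i(\theta^t)>2$.}
\end{equation}
Second, if $\cG$ holds and $\tau_i>n$, then $\theta^n$ has $a_i<5$, so $\Delta_n\ge m^{-p}8^{-m}$. Markov's inequality, \eqref{eq:transfer} and $\cE_s(n)\le e^{-C_0m}$ give
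\begin{equation}\label{eq:hit}
\PP(\tau_i>n)\le\zeta+Cm^{p+q/2}\,8^me^{-C_0m}\le\tfrac14,
\end{equation}
once $C_0$ is large enough.

\paragraph{Progress towards a wall.} Run the method with the same seed on the function without wall $i$. Let $P_{i,t}$ be the largest value of $\pi_i(\theta(\cdot))$ among its test points up to time $t$, clipped to the interval $[2,3]$. Then $P_{i,0}=2$, and the jumps
\[
J_{i,t}=P_{i,t}-P_{i,t-1}\in[0,1]
\]
are independent of $b_i$. This run coincides with the true run up to and including time $\tau_i$. So for $b_i\in(2,3)$ we have $\tau_i=t$ exactly when $P_{i,t-1}<b_i\le P_{i,t}$, and in that case $\pi_i(\theta^t)\ge P_{i,t}$. We integrate over $b_i$, which has density $1/2$, to obtain three estimates.

First, the jumps must add up. By~\eqref{eq:hit},
\begin{equation}\label{eq:A}
\sum_{t=1}^n\E J_{i,t}=2\,\PP(\tau_i\le n,\ b_i<3)\ge\tfrac12.
\end{equation}

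Second, few jumps happen at once. If $J_{i,t}>0$ and $b_i>3$, then $\tau_i\ge t$ and $\pi_i(\theta^t)>2$. By~\eqref{eq:one},
\begin{equation}\label{eq:B}
\sum_{i=1}^m\PP(J_{i,t}>0)=2\sum_{i=1}^m\PP(J_{i,t}>0,\ b_i>3)\le2(1+m\zeta)\le4.
\end{equation}

Third, large jumps are costly. For $s<\infty$ we have $\Delta_t^s\ge\sum_i(\pi_i(\theta^t)-b_i)_+^{qs}$, so
\begin{equation}\label{eq:C}
\E\,\Delta_t^s\ge\sum_{i=1}^m\E\int_{P_{i,t-1}}^{P_{i,t}}(P_{i,t}-b)^{qs}\,\frac{db}2=\frac1{2(qs+1)}\sum_{i=1}^m\E J_{i,t}^{qs+1}.
\end{equation}

\paragraph{Combining the estimates.} H\"older's inequality with~\eqref{eq:B} and~\eqref{eq:C}, followed by~\eqref{eq:transfer}, gives
\[
\sum_{i=1}^m\E J_{i,t}\le4^{\frac{qs}{qs+1}}\big(2(qs+1)\,\E\,\Delta_t^s\big)^{\frac1{qs+1}}\le8\,(\E\,\Delta_t^s)^{\omega/s}\le C\big(m^{q/2}\cE_s(t)\big)^\omega.
\]
For $s=\infty$ the same bound follows by applying the first two inequalities with finite moments and letting their order tend to infinity. The left side is also at most $4$ by~\eqref{eq:B}, so we may replace $\cE_s(t)$ by $\min\{1,\cE_s(t)\}$. Summing over $t\le n$ and using~\eqref{eq:A},
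\[
\frac m2\le C\,m^{q\omega/2}\sum_{t=1}^n\min\{1,\cE_s(t)\}^\omega.
\]
Since $m\ge\log(1/\cE_s(n))/(2C_0)$, this is~\eqref{eq:speed}.\qed

\end{document}
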